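\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Secret Gang of Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networked bandit algorithms improve recommendations by letting friends share feedback. For the same reason, their recommendations can reveal who is friends with whom. We give a polynomial-time learner that is $(\eps,\delta)$-differentially private with respect to the edges of the network. On every graph $G$, its regret over $T$ rounds is within a factor $O(\sqrt{\log T})$ of the \emph{non-private} minimax regret on the core $G_r$. This is the largest subgraph in which every edge has effective resistance at most $r=\eps/\mathrm{polylog}$. Relative to the whole graph, privacy adds a term $\widetilde O(d\sqrt{NT})$, where $d$ is the context dimension and $N$ is the packing number of the resistance metric at scale $\eps/\mathrm{polylog}$. In general, neither this term nor its scale can be improved beyond logarithmic factors. The main step is a private spectral approximation with no additive error: from any $G$ we release, in polynomial time, a weighted graph $H$ with $(1-\zeta)L_{G_r}\preceq L_H\preceq L_G$.
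\end{abstract}

\section{Introduction}

A recommender system that knows the social ties among its users can learn about each of them from the reactions of the others. Cesa-Bianchi, Gentile and Zappella~\cite{CGZ} formalized this as a \emph{gang of bandits}. Every user is a linear contextual bandit, and the parameter vectors $u_i$ vary smoothly over a known graph. Their algorithm, GOB.Lin, spreads each observed payoff through the graph Laplacian.

Spreading payoffs exposes the graph. If one user reacts to an item and another user's recommendations move, an observer learns how the two are connected. Friendships are often sensitive, and an influential study concluded that accurate social recommendations can hide them only for a small subset of users~\cite{MKD}. We ask how much of the value of a network survives when the entire stream of recommendations, to all users and over all time, must be differentially private with respect to its edges.

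One could publish a private synthetic graph and learn on that. The spectral releases we know of have an additive error, a multiple $\kappa I$ of the identity with $\kappa\ge1$. Such an error adds $\kappa\sum_i\|u_i\|^2$ to the bound on the smoothness $\sum_{(i,j)\in G}\|u_i-u_j\|^2$. The model of~\cite{CGZ} assumes that the second sum is much smaller than $\sum_i\|u_i\|^2$, so the error swamps the quantity on which learning depends. What is needed is a synthetic graph that never claims more similarity than the true one, and still claims nearly as much.

We construct such a graph. Repeatedly delete from $G$ any edge whose current effective resistance exceeds $r=\eps/\mathrm{polylog}$, and call the result the \emph{core} $G_r$. Our private algorithm outputs a graph whose Laplacian lies between $(1-\zeta)L_{G_r}$ and $L_G$ (Theorem~\ref{t:release}). If every two friends have polylogarithmically many common friends, for instance, then at constant $\eps$ nothing is deleted and the approximation is purely multiplicative. No expansion or cluster structure is required.

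On an arbitrary graph, the core retains the packing numbers of the resistance metric, up to constants, at all scales below $\eps/\mathrm{polylog}$. This yields a private learner whose regret matches that of the best non-private learner for the same graph, up to a factor $O(\sqrt{\log T})$ and one additive term (Theorem~\ref{t:regret}). A lower bound shows that structure at scales of order $\eps$ can be invisible to every private learner (Theorem~\ref{t:lower}). In this sense, edge privacy limits the resolution at which the network can be seen, and the limit is effective resistance about $\eps$.

\section{Related work}

The model of~\cite{CGZ} has been scaled up~\cite{VSL}, analyzed with other regularizers~\cite{YTD}, and extended to adversarial losses~\cite{HPVP} and kernelized payoffs~\cite{WA}. These works use the graph freely. Private contextual bandits~\cite{SS18}, including collaborative ones~\cite{Wang}, protect contexts or payoffs. We know of no earlier regret bound that protects the network. Machanavajjhala, Korolova and Das Sarma~\cite{MKD} do protect edges. They consider a single recommendation computed from link structure, and prove that users of low degree cannot be served accurately. Our lower bound uses their rewiring idea on whole communities.

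Private graph release has been studied for cuts and for spectra~\cite{BBDS,AU,EKKL,LUZ,Aamand,Fan}, with guarantees that include an additive term. For cuts, nearly linear additive error together with a factor $1\pm\zeta$ was recently achieved in polynomial time~\cite{Elias26}. Liu and Meng~\cite{LM} sharpened the error to $O(n\log n/(\eps\zeta))$ and proved that the order $n\log n$ is necessary. Theorem~\ref{t:release} implies nearly linear cut error, with worse logarithms. It also controls all quadratic forms, errs on one side only, and has no additive term when $G_r=G$.

Several of our ingredients have a history. Halving a regularizer while reusing the previous approximation appears in streaming sparsification~\cite{KLMMS}, and private recursive preconditioning in~\cite{KLSU}. Cohen et al.~\cite{Cohen} reweight rows to lower their leverage. Brown, Hopkins and Smith~\cite{BHS} use the largest low-leverage subset of a dataset, the analogue of our core, for private covariance estimation. We also use sampling by resistances~\cite{SpSr} and output perturbation of strongly convex programs~\cite{CMS}. Our repair lemma is in the spirit of expander pruning~\cite{SW}, but needs no expansion. That lemma and the rounding by random prices (Lemmas~\ref{l:repair} and~\ref{l:step}) are the main new steps. The bandit layer adapts the log-determinant barrier of~\cite{FGMZ} and the online Newton step~\cite{HAK}. Resistance covers were used for graph prediction by Herbster~\cite{Herbster}.

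\section{Learning model}

The users $V=\{1,\dots,n\}$, $n\ge2$, form a simple undirected graph $G$, possibly disconnected. User $i$ has an unknown vector $u_i\in\R^d$ with $\|u_i\|\le1$. In round $t=1,\dots,T$, where $T\ge2$, the learner is shown a user $i_t$ and a finite set $C_t$ of vectors of norm at most $1$. It picks $x_t\in C_t$ and observes a payoff $a_t\in[-1,1]$ with conditional mean $u_{i_t}^\top x_t$. An \emph{environment} is a rule generating users, sets and payoffs. As in~\cite{CGZ}, it may react to the whole past. The regret is
\[
\Reg=\E\sum_{t=1}^T\Bigl(\max_{x\in C_t}u_{i_t}^\top x-u_{i_t}^\top x_t\Bigr).
\]

We identify a weighted graph with its nonnegative vector of weights $A$, indexed by pairs of users. For any such vector, even a signed one, let $L_A=\sum_eA_eb_eb_e^\top$, where $b_{\{i,j\}}=\mathbf e_i-\mathbf e_j$. We write $A\preceq A'$ for $L_A\preceq L_{A'}$. The \emph{energy} of a scalar- or vector-valued function $f$ on $V$, and the \emph{effective resistance} of a pair, are
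\[
\En_A(f)=\sum_{\{i,j\}}A_{ij}\|f_i-f_j\|^2,\qquad
R_A(i,j)=\sup\bigl\{(f_i-f_j)^2:\ \En_A(f)\le1\bigr\}.
\]
The learner is given $S>0$, and its regret is judged on environments with $\En_G(u)\le S^2$. Let $\Reg^*(G)$ be the minimax regret over these environments, for learners that know $G$ and face no privacy or computational constraint.

An algorithm is \emph{$(\eps,\delta)$-private} if $\Pr_G(O)\le e^\eps\Pr_{G'}(O)+\delta$ for every set $O$ of outputs and all graphs $G,G'$ differing in one edge. A learner is private if, in every fixed environment, the whole transcript is a private function of the graph. This must hold even if the environment violates the smoothness and linearity assumptions. Thus all users may collude and send payoffs designed to probe the network. The definition protects the learner's use of the graph. It does not protect the payoffs themselves.

Our bounds involve two graph quantities. The \emph{packing number} $N_A(\rho)$ is the largest number of users with pairwise resistances in $A$ greater than $\rho$. The \emph{core} $G_r$ is the union of all subgraphs $P$ of $G$ such that $R_P(e)\le r$ for every edge $e$ of $P$. Adding edges cannot increase resistances, so $G_r$ itself has this property. For the same reason, the deletion process of the introduction ends at $G_r$.

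\section{Algorithm and regret analysis}

Our learner, GOB.Priv, first computes a synthetic graph $H$ and never looks at $G$ again. Fix $\eps\in(0,1]$ and $\delta,\beta,\zeta\in(0,1/2]$. With $C_0$ a large absolute constant, set
\begin{gather*}
\ell=\Bigl\lceil C_0\ln\frac{n}{\eps\delta\beta\zeta}\Bigr\rceil,\quad
\theta=\frac\zeta5,\quad \alpha=\frac{\theta}{12\ell},\quad
\tau=\frac{4\ell}{\alpha},\quad \lambda=\frac1{32\ell\tau},\quad
m=\Bigl\lceil\frac{144}{\lambda^2}\Bigr\rceil,\\
\kappa=\frac\lambda m,\quad \xi=\frac1{3m\tau},\quad
\varrho=\frac{\xi^2}{3\ell},\quad \omega=\frac{256\ell^3}{\kappa},\quad
p=\frac\eps{2\ell},\quad r=\frac{p\varrho}{4\omega}.
\end{gather*}
Thus $r=\Theta(\eps\zeta^9/\ell^{30})$. We also put $r_0=r/(80\ln n)$.

The basic routine, \textsc{Match} (Figure~\ref{f:match}), receives a public set $F$ of pairs and a public connected weighted graph $B$. It approximates $G\cap F$ with an error that is small relative to $B$. Call a vector $h$ indexed by pairs \emph{Euclidean} if $h_{ij}=\|f_i-f_j\|^2$ for some vectors $f_i$. For a signed vector $Y$, let
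\[
\ex(Y)=\max\{\ip Yh:\ h\text{ Euclidean},\ h\le1\}.
\]
This semidefinite program measures, in units of edge weight, how far $Y\preceq0$ is from holding. Given a target $g$ and a reference graph $\bar B$, the \emph{discrepancy} of $y$ at tolerance $a\ge0$ is
\[
q_a(y)=\ex(y-g-a\bar B)+\ex(g-y-a\bar B).
\]
For $y\in\{0,1\}^F$ and $z\in[0,1]^F$, let $(y\oplus z)_e=y_e+(1-2y_e)z_e$. This flips each bit of $y$ fractionally.

\begin{figure}[t]
\fbox{\parbox{0.96\textwidth}{\small
\textbf{Init}: Keep each edge of $G\cap F$ independently with probability $p$. Let $g$ give weight $1/\omega$ to the kept edges. Set $\bar B=(p/\omega)B$ and $y=0\in\{0,1\}^F$.

\textbf{For} $k=0,\dots,\ell-1$:
\begin{enumerate}
\item Draw $j$ uniformly from $\{0,\dots,m-1\}$ and set $a=(3k+2)/\tau+3\xi j$.
\item For $e\in F$, draw independent uniform $U_e\in(0,1)$ and set $c_e=\lambda(\ell+\ln U_e)$.
\item Let $z$ minimize $q_a(y\oplus z)+\ip cz+\kappa\|z\|_2^2$ over $[0,1]^F$.
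\item Add independent $\mathcal N(0,1/(32\ell))$ noise to each $z_e$. Flip $y_e$ if the result exceeds $1/2$.
\end{enumerate}
\textbf{Return} $(\omega/p)\,y$.}}
\caption{The routine \textsc{Match}$(F,B)$.}\label{f:match}
\end{figure}

One edge of $G$ weighs much less than one edge of $y$, so it barely moves the minimizer $z$, and a little noise hides it. That noise would still destroy a solution spread thinly over all pairs. The random prices $c_e$ prevent this by forcing $z$ to be almost integral. Each iteration then halves the expected discrepancy, at the cost of a slightly larger tolerance.

\textsc{Match} needs the pairs of $F$ to have small resistance in $B$. \textsc{Release} (Figure~\ref{f:release}) arranges this. Let $Q$ be the complete graph with all weights $1/n$. The algorithm starts from a large multiple of $Q$ and halves it repeatedly. Whenever a pair is about to become too influential, its public multiplier $\phi(e)$ is halved as well.

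\begin{figure}[t]
\fbox{\parbox{0.96\textwidth}{\small
\textbf{Init}: $\eta_s=2^{-s}n/(\theta r)$, $\phi_0\equiv1$, $W_0=0$. Let $s^*$ be the first $s$ with $\eta_s\le\theta^2/n^3$.

\textbf{For} $s=0,\dots,s^*-1$:
\begin{enumerate}
\item Set $\widehat A_s=W_s+\eta_sQ$.
\item For every pair $e$, set $\phi_{s+1}(e)=\phi_s(e)/2$ if $\phi_s(e)R_{\widehat A_s}(e)>2r$, and $\phi_{s+1}(e)=\phi_s(e)$ otherwise.
\item With $F_j=\{e:\phi_{s+1}(e)=2^{-j}\}$, set
$W_{s+1}=\sum_{j=0}^{s+1}2^{-j}\,\textsc{Match}(F_j,2^{j+2}\widehat A_s)$.
\end{enumerate}
Obtain $H'$ from $W_{s^*}$ by deleting all weights that are at most $n\eta_{s^*}$.

\textbf{Return} $H=H'/(1+\theta)^2$.}}
\caption{The algorithm \textsc{Release}.}\label{f:release}
\end{figure}

GOB.Priv (Figure~\ref{f:learner}) maintains a stacked estimate $w=(w_1,\dots,w_n)$ regularized by $L_H$, much as GOB.Lin does with $L_G$. It explores by randomization, which lets us compare it with the minimax regret.

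\begin{figure}[t]
\fbox{\parbox{0.96\textwidth}{\small
\textbf{Init}: Compute $H$ by \textsc{Release} with $\zeta=1/2$ and $\beta=1/T$. For $j=1,\dots,n$, let $Z_j$ be an inclusion-maximal set of users with pairwise resistances in $H$ above $\rho_j=j^2d^2/(S^2T)$. Fix the $j$ minimizing $k=|Z_j|+j$. Set $\mu=jd/S^2$, $\gamma=\sqrt{T/(k\ln(1+T))}$, $w=0$, and
$M_0=(\mu L_H+\mathrm{diag}(\mathbf 1_{Z_j}))\otimes I_d$.

\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Choose a distribution $\pi$ on $C_t$ maximizing $\E_\pi[w_{i_t}^\top x]+\gamma^{-1}\ln\det\E_\pi[xx^\top]$, with the determinant taken on the span of $C_t$.
\item Set $\Sigma_t=\E_\pi[xx^\top]$ and $J_t=(I+d\Sigma_t)^{-1}\Sigma_t$. Play $x_t\sim\pi$ and observe $a_t$.
\item Set $M_t=M_{t-1}+\mathbf e_{i_t}\mathbf e_{i_t}^\top\otimes J_t$ and
$v_t=(w_{i_t}^\top x_t-a_t)\,\mathbf e_{i_t}\otimes(I+d\Sigma_t)^{-1}x_t$.
\item Replace $w$ by the $M_t$-norm projection of $w-M_t^{-1}v_t$ onto $\{w:\max_i\|w_i\|\le1\}$.
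\end{enumerate}}}
\caption{The learner GOB.Priv.}\label{f:learner}
\end{figure}

\textsc{Release} solves at most $\ell^3$ convex programs of polynomial size, and each round of GOB.Priv solves two more.

\subsection{Regret Analysis}

All proofs are in the appendix. We begin with the synthetic graph.

\begin{theorem}\label{t:release}
\textsc{Release} is $(\eps,\delta)$-private and runs in polynomial time. For every graph $G$, with probability at least $1-\beta$ its output satisfies
\begin{equation}\label{e:sandwich}
(1-\zeta)L_{G_r}\preceq L_H\preceq L_G .
\end{equation}
\end{theorem}

The upper bound says that every preference profile is at least as smooth on $H$ as on $G$. The lower bound says that $H$ constrains preferences almost as strongly as the core does. Next we bound what the core leaves out.

\begin{proposition}\label{p:core}
For every $G$ and every $0<\rho\le r_0$, the core $G_r$ misses at most $20N_G(\rho)\ln n/r$ edges of $G$, and $N_{G_r}(4\rho)\le3N_G(\rho)$.
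\end{proposition}

In particular, every cut is released within a factor $1-\zeta$ and an additive error $20N_G(r_0)\ln n/r$, and no cut is overestimated.

The regret bound of GOB.Lin~\cite[Theorem~1]{CGZ} depends on the graph only through the energy of $u$ and a log determinant. For a given sequence of users and chosen contexts, the latter is
\[
\Gamma(A)=\ln\frac{\det\bigl((I+L_A)\otimes I_d+\sum_t\mathbf e_{i_t}\mathbf e_{i_t}^\top\otimes x_tx_t^\top\bigr)}{\det\bigl((I+L_A)\otimes I_d\bigr)}.
\]
Both quantities survive the release.

\begin{corollary}\label{c:goblin}
If \eqref{e:sandwich} holds, then $\En_H(u)\le\En_G(u)$ for every $u$, and for every sequence
\[
(1-\zeta)\Gamma(H)\le\Gamma(G_r)\le\Gamma(G)+10\,d\,N_G(r_0)\ln n .
\]
\end{corollary}

GOB.Priv satisfies a stronger comparison, against all learners.

\begin{theorem}\label{t:regret}
GOB.Priv is $(\eps,\delta)$-private. There is an absolute constant $C$ such that, for every graph $G$ and every environment with $\En_G(u)\le S^2$,
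\[
\Reg\le C\sqrt{\ln T}\,\min\Bigl\{\Reg^*(G_r),\ \ \Reg^*(G)+d\sqrt{T\,N_G(r_0)}\Bigr\}.
\]
\end{theorem}

Hence GOB.Priv is minimax optimal up to $O(\sqrt{\ln T})$, even among non-private learners, whenever $G_r=G$. The proof gives the same conclusion on any graph once $T\ge d^2N_G(r_0)^2/(S^2r_0)$.

A private learner could have one particular graph built into it, so a lower bound must concern a family of graphs.

\begin{theorem}\label{t:lower}
Let $\delta\le\eps/50$, $0<\rho\le\eps$ and $2^d\le k\le T$. There is a family of graphs on a common vertex set, each satisfying
\[
G_{5\eps}=G,\qquad N_G(5\eps)=2^d,\qquad N_G(\rho)\le2k,
\]
with the following property. Every $(\eps,\delta)$-private learner has regret $\Omega(\min\{T,d\sqrt{kT}\})$ on some member $G$, in an environment with $\En_G(u)=0$. For $S=1/\sqrt T$, every member has $\Reg^*(G)=O(d\sqrt{2^dT\ln T})$.
\end{theorem}

So the additive term in Theorem~\ref{t:regret} has the right order in the worst case, and neither $r$ nor $r_0$ can be replaced there by $5\eps$. For $d=1$ and $k=T$, privacy turns regret $\widetilde O(\sqrt T)$ into linear regret.

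\section{Examples}

The logarithmic factors in $r$ are far too large for practical use, and we report no experiments. Three kinds of network illustrate the bounds.

\paragraph{Communities.} Suppose $V$ splits into $q$ groups, each inducing a subgraph with algebraic connectivity at least $2/r_0$. The edges between groups are arbitrary. This is a large-scale version of the 4Cliques data of~\cite{CGZ}, and it needs only degrees of order $\mathrm{polylog}/\eps$. Then $N_G(r_0)\le q$. However large $n$ is, privacy adds only $\widetilde O(d\sqrt{qT})$, the regret of serving $q$ unrelated users.

\paragraph{Common friends.} If the endpoints of every edge have at least $2/r$ common neighbors, then $G_r=G$. An example is a ring in which each user knows the nearest $\lceil2/r\rceil+1$ users on either side. It has large diameter and no separated communities, yet there is no additive cost at any horizon.

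\paragraph{Sparse networks.} If all degrees are below $1/r$, the core has no edges. The guarantee is then $\widetilde O(d\sqrt{nT})$, as for $n$ independent bandits.

\medskip
It remains open to reduce the logarithmic factors, to obtain Theorem~\ref{t:release} with $\delta=0$, and to protect payoffs together with edges.

\appendix
\section{Appendix}

We use the following standard facts.

\begin{itemize}
\item[(F1)] Answering $\ell$ adaptive vector queries of $\ell_2$-sensitivity $\Delta$ with $\mathcal N(0,\sigma^2I)$ noise is $(c+2\sqrt{c\ln(1/\delta)},\delta)$-private, where $c=\ell\Delta^2/(2\sigma^2)$~\cite{BS}.

\item[(F2)] Running a $(1,\delta)$-private algorithm on a sample that keeps each edge independently with probability $p$ is $(2p,p\delta)$-private~\cite{BBG}. Privacy parameters add under adaptive composition. For graphs differing in $h$ edges, $(\eps,\delta)$ becomes $(h\eps,he^{h\eps}\delta)$~\cite{DR}.

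\item[(F3)] Let $X_e$ be independent, centered, symmetric $n\times n$ matrices with $\|X_e\|\le\varrho$ and $\sum_e\E X_e^2\preceq\varrho I$. For $0<\xi\le1$, we have $\Pr(\|\sum_eX_e\|>\xi)\le2ne^{-\xi^2/(3\varrho)}$~\cite{Tropp}.

\item[(F4)] Let $X\subseteq V$. The harmonic extension in $A$ of a function on $X$ takes convex combinations of the given values, and we set it to zero on components missing $X$. Its energy is that of the given function in a weighted graph $\Lambda$ on $X$, the Schur complement, which has the same resistances as $A$. Foster's theorem gives $\sum_{e:\Lambda_e>0}\Lambda_eR_\Lambda(e)\le|X|$~\cite{LP}. So if all resistances within $X$ exceed $\rho$, the total weight of $\Lambda$ is at most $|X|/\rho$.
\end{itemize}

Finite resistances in an unweighted graph are at most $n$. Hence
\begin{equation}\label{e:poincare}
\|f\|^2\le n^2\En_G(f)\quad\text{if $f$ has mean zero on each component of $G$.}
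\end{equation}

\subsection{Analysis of \textsc{Match}}

Euclidean vectors form a convex cone, and $Y\preceq0$ if and only if $\ip Yh\le0$ for all Euclidean $h$. The function $\ex$ is nonnegative, convex, positively homogeneous and monotone for $\preceq$. It vanishes when $Y\preceq0$, and $\ex(Y+Y')\le\ex(Y)+\|Y'_+\|_1$. Therefore $q_a(y)$ is convex in $y$, nonincreasing in $a$, $1$-Lipschitz in $y$ and in $g$ for the $\ell_1$ norm, and at most $\|y-g\|_1$.

Let $\psi_\tau(x)=\tau(1-e^{-x/\tau})$, so that $0\le\psi_\tau(x)\le\min\{x,\tau\}$ for $x\ge0$. The Gaussian kernel is positive semidefinite with unit diagonal. Thus $\psi_\tau(h)$, taken entrywise, is Euclidean whenever $h$ is.

In the next three lemmas $g\in[0,1]^F$, $\nu=n^4e^{-\ell}$, and we assume
\begin{equation}\label{e:promise}
R_{\bar B}(e)\le\varrho\ \text{ for all }e\in F,\qquad g\preceq\bar B .
\end{equation}

\begin{lemma}[Repair]\label{l:repair}
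For $y\in[0,1]^F$ and $0\le a\le1$, there is $y'\in[0,1]^F$ with
\[
\|y'-y\|_1\le2\tau\,q_a(y),\qquad \pm(y'-g)\preceq(a+2/\tau)\bar B .
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi_\tau$. For $x,x'\ge0$,
\begin{equation}\label{e:scalar}
\min\{1,x-x'\}\le(1+1/\tau)\psi(x)-\psi(x').
\end{equation}
For $x\le x'$ this holds because $\psi$ is $1$-Lipschitz. For $x>x'$, concavity shows that the right side is at least $e^{-x/\tau}(x-x')+(1-e^{-x/\tau})$, a convex combination of $x-x'$ and $1$.

Let $Y=y-g=Y_+-Y_-$ and $a'=a+2/\tau$. Minimize $\|y'-y\|_1$ subject to $\pm(y'-g)\preceq a'\bar B$, over the box in which each $y'_e$ lies between $y_e$ and $g_e$. The Lagrangian is
\[
\|y'-y\|_1+\ip{y'-g}{h-h'}-a'\ip{\bar B}{h+h'},
\]
with $h,h'$ Euclidean. It is affine in $y'$ on the compact box and affine in $(h,h')$. By the minimax theorem, the optimum is the supremum over $h,h'$ of
\[
\ip{Y_+}{\min\{1,h-h'\}}+\ip{Y_-}{\min\{1,h'-h\}}-a'\ip{\bar B}{h+h'}.
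\]
By \eqref{e:scalar}, the first two terms sum to at most
\begin{equation}\label{e:dual}
(1+1/\tau)\ip Y{\psi(h)}+\ip{-Y}{\psi(h')}+\tfrac1\tau\ip{Y_-}{\psi(h)+\psi(h')}.
\end{equation}
The vectors $\psi(h)/\tau$ and $\psi(h')/\tau$ are Euclidean and at most $1$. Hence
\begin{align*}
\ip Y{\psi(h)}&\le\tau\,\ex(Y-a\bar B)+a\ip{\bar B}h,\\
\ip{-Y}{\psi(h')}&\le\tau\,\ex(-Y-a\bar B)+a\ip{\bar B}{h'}.
\end{align*}
Since $0\le Y_-\le g$ and $g\preceq\bar B$, the last inner product in \eqref{e:dual} is at most $\ip{\bar B}{h+h'}$. Using $a\le1$, we find that \eqref{e:dual} is at most $(\tau+1)q_a(y)+a'\ip{\bar B}{h+h'}$. So the optimum is at most $(\tau+1)q_a(y)$.
\end{proof}

\begin{lemma}[Sampling]\label{l:sample}
Let $\widetilde y\in[0,1]^F$ have independent coordinates and mean $\bar y$. With probability at least $1-2ne^{-\ell}$,
\begin{equation}\label{e:sample}
\pm(\widetilde y-\bar y)\preceq\xi(\bar y+\bar B).
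\end{equation}
This uses only the first condition in \eqref{e:promise}. Under both conditions, for $0\le a\le1$,
\[
\E\,q_{a+3\xi}(\widetilde y)\le(1+\xi)q_a(\bar y)+\nu .
\]
\end{lemma}

\begin{proof}
Let $v_e=(L_{\bar y+\bar B}^+)^{1/2}b_e$. Then $\|v_e\|^2\le\varrho$ and $\sum_e\bar y_ev_ev_e^\top\preceq I$. The variance of $\widetilde y_e$ is at most $\bar y_e$. Applying (F3) to $(\widetilde y_e-\bar y_e)v_ev_e^\top$ gives \eqref{e:sample}.

On that event, $g\preceq\bar B$ and $a\le1$ imply
\begin{align*}
\widetilde y-g-(a+3\xi)\bar B&\preceq(1+\xi)(\bar y-g-a\bar B),\\
g-\widetilde y-(a+3\xi)\bar B&\preceq(1-\xi)(g-\bar y-a\bar B).
\end{align*}
Apply $\ex$ and add. Off the event the discrepancy is at most $|F|\le n^2/2$, which contributes at most $\nu$ to the expectation.
\end{proof}

\begin{lemma}[One iteration]\label{l:step}
Suppose iteration $k$ of \textsc{Match} turns $y$ into $y^+$. Conditionally on $g$ and $y$,
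\[
\E\,q_{3(k+1)/\tau}(y^+)\le\tfrac12\,q_{3k/\tau}(y)+m\nu .
\]
\end{lemma}

\begin{proof}
Put $D=q_{3k/\tau}(y)$ and $D'=D/8+\nu$. For $0\le j\le m$ let $a_j=(3k+2)/\tau+3\xi j$, so that $a_m=3(k+1)/\tau\le1$. Let $\Phi_j$ be the optimal value of the program in step~3 at tolerance $a_j$, averaged over the prices. Fix $j$, let $z$ be the minimizer, and let $\bar z=\E z$ be its average over the prices.

\emph{The optimum is small.} Take $y'$ from Lemma~\ref{l:repair}. The flip vector $|y'-y|$ has discrepancy zero at $a_j$. As $c_e\le\lambda\ell$, we get
\[
\Phi_j\le(\lambda\ell+\kappa)\,2\tau D\le D/8 .
\]
In the other direction, $c_ez_e\ge\lambda z_e-(\lambda-c_e)_+$, and $\sum_e\E(\lambda-c_e)_+=|F|\lambda e^{1-\ell}\le\nu$. Hence
\begin{equation}\label{e:small}
-\nu\le\Phi_j\le D/8,\qquad \E\,q_{a_j}(y\oplus z)+\lambda\|\bar z\|_1\le D'.
\end{equation}

\emph{The minimizer is almost integral.} Let $j<m$. For the analysis only, define $\widetilde z_e=\mathbf 1\{U_e\le\bar z_e\}$. Since $\bar z$ is deterministic, these are independent bits with mean $\bar z$. Using $\widetilde z$ as a feasible point at tolerance $a_{j+1}$, Lemma~\ref{l:sample} gives
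\[
\Phi_{j+1}\le(1+\xi)q_{a_j}(y\oplus\bar z)+\nu+\E\ip c{\widetilde z}+\kappa\|\bar z\|_1 .
\]
By Jensen's inequality, $\Phi_j\ge q_{a_j}(y\oplus\bar z)+\E\ip cz$ and $q_{a_j}(y\oplus\bar z)\le D'$. Subtract, and use \eqref{e:small}, $\xi\le1/m$ and $\kappa=\lambda/m$:
\begin{equation}\label{e:gap}
\E\ip c{z-\widetilde z}\le\Phi_j-\Phi_{j+1}+2D'/m+\nu .
\end{equation}
Coordinates with $\bar z_e=0$ have $z_e=\widetilde z_e=0$ almost surely, and we omit them. For the others, $z_e-\widetilde z_e$ has mean zero, so we may subtract the constant $\lambda(\ell+\ln\bar z_e)$ from $c_e$. Moreover, $z_e-\widetilde z_e$ is nonpositive when $U_e\le\bar z_e$ and nonnegative otherwise. Therefore
\[
\E\ip c{z-\widetilde z}=\sum_e\E\bigl[\lambda\,|\ln(U_e/\bar z_e)|\,|z_e-\widetilde z_e|\bigr].
\]
The event $|\ln(U_e/\bar z_e)|\le\lambda/12$ has probability at most $\lambda\bar z_e/4$. Outside it, $\lambda|\ln(U_e/\bar z_e)|\ge\lambda^2/12\ge12/m$. Thus
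\[
\E\|z-\widetilde z\|_1\le\frac m{12}\,\E\ip c{z-\widetilde z}+\frac{D'}4 .
\]
Now average over $j\in\{0,\dots,m-1\}$. The differences in \eqref{e:gap} telescope, and $\Phi_0-\Phi_m\le D'$. We obtain
\begin{equation}\label{e:integral}
\E\|z-\widetilde z\|_1\le D'/2+m\nu/12 .
\end{equation}

\emph{Noise does little harm.} Let $\widehat z\in\{0,1\}^F$ mark the bits actually flipped. Except with probability $2|F|e^{-\ell}$, all noise values are at most $1/4$ in absolute value. In that case
\[
|\widehat z_e-z_e|\le3\min\{z_e,1-z_e\}\le3|z_e-\widetilde z_e| .
\]
The exceptional event contributes at most $\nu$ to $\E\|\widehat z-z\|_1$. By the Lipschitz property, \eqref{e:small} and \eqref{e:integral},
\[
\E\,q_{a_m}(y^+)\le D'+3\bigl(D'/2+m\nu/12\bigr)+\nu\le D/2+m\nu.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:match}
For any public $F$ and $B$, \textsc{Match} is $(2p,p\delta)$-private. Suppose also that $G\cap F\preceq B/2$ and $R_B(e)\le4r$ for all $e\in F$. Then its output $W$ satisfies $\pm(W-G\cap F)\preceq\alpha B$, except with probability $4mn^42^{-\ell}$.
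\end{lemma}

\begin{proof}
\emph{Privacy.} Fix $y$, $j$ and the prices. Adding or removing one kept edge changes the objective of step~3 by at most $1/\omega$ everywhere. Let $z,z'$ be the two minimizers. By strong convexity, each objective is larger at the other minimizer than at its own by at least $\kappa\|z-z'\|_2^2$. Adding the two inequalities gives $\|z-z'\|_2^2\le1/(\kappa\omega)$. In (F1) we therefore have $c=16\ell^2/(\kappa\omega)=1/(16\ell)$. Since $\ln(1/\delta)\le\ell$, the loop is $(1,\delta)$-private in the kept edges, and (F2) applies. This argument does not use \eqref{e:promise}.

\emph{Accuracy.} On $F$ we have $R_{\bar B}\le4r\omega/p=\varrho$. The mean of $g$ is $\bar g=(p/\omega)(G\cap F)\preceq\bar B/2$. By \eqref{e:sample}, except with probability $2ne^{-\ell}$,
\[
\pm(g-\bar g)\preceq\tfrac32\xi\bar B\preceq\bar B/\tau,
\]
and then \eqref{e:promise} holds. Initially the discrepancy is at most $n^2$. By Lemma~\ref{l:step}, the final $y$ satisfies $\E\,q_{3\ell/\tau}(y)\le2^{-\ell}n^2+2m\nu$. By Markov's inequality, $q_{3\ell/\tau}(y)\le1$ except with that probability.

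Lemma~\ref{l:repair} now gives $y'$ with $\pm(y'-g)\preceq(3\ell+2)\bar B/\tau$ and $\|y-y'\|_1\le2\tau$. As $b_eb_e^\top\preceq\varrho L_{\bar B}$ on $F$, we have $\pm(y-y')\preceq2\tau\varrho\bar B\preceq\bar B/\tau$. Altogether
\[
\pm(y-\bar g)\preceq\frac{3\ell+4}\tau\,\bar B\preceq\alpha\bar B .
\]
Multiply by $\omega/p$.
\end{proof}

We have treated convex programs as solved exactly. In polynomial time, the ellipsoid method finds $z$ within distance $\min\{\nu/n,\,1/(4\sqrt{\kappa\omega})\}$. This multiplies the sensitivity by at most $3/2$ and adds $O(\nu)$ in Lemma~\ref{l:step}. Both proofs have room for these changes.

\subsection{Proof of Theorem~\ref{t:release}}

For $C_0$ large enough, $s^*+1\le\ell$ and $4m\ell^2n^42^{-\ell}\le\beta$.

\emph{Privacy.} In each stage, the sets $F_j$ and the reference graphs are functions of earlier outputs. A given pair lies in exactly one $F_j$. So each stage is $(2p,p\delta)$-private by Lemma~\ref{l:match}, and the at most $\ell$ stages together are $(\eps,\delta)$-private.

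\emph{Invariants.} Let $A_s=\phi_s\circ G+\eta_sQ$, where $\circ$ is the entrywise product, and define $\widehat A_s=W_s+\eta_sQ$ for all $s\le s^*$. Weights are only ever halved, so
\begin{equation}\label{e:half}
A_s/2\preceq A_{s+1}\preceq A_s .
\end{equation}
We show by induction that, unless a call of \textsc{Match} fails,
\begin{enumerate}
\item[(a)] $\pm(\widehat A_s-A_s)\preceq\theta A_s$;
\item[(b)] $\phi_s(e)R_{A_s}(e)\le6r$ for every pair $e$;
\item[(c)] $\phi_s(e)=1$ for every edge $e$ of $G_r$.
\end{enumerate}
For $s=0$ these follow from $G\preceq nQ\preceq\theta\eta_0Q$ and $R_Q\equiv2$. Assume them at $s$.

If $\phi(e)$ is halved, then $\phi(e)R_A(e)$ does not increase, by \eqref{e:half}. If it is not halved, then
\[
\phi_{s+1}(e)R_{A_{s+1}}(e)\le2(1+\theta)\,\phi_s(e)R_{\widehat A_s}(e)\le6r .
\]
This proves (b). By (a) and (c) we have $\widehat A_s\succeq G_r/2$. So every core edge has $R_{\widehat A_s}(e)\le2r$ and is not halved, which proves (c).

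For (a), consider the call with $F=F_j$ and $B=2^{j+2}\widehat A_s$. We have $2^{-j}(G\cap F_j)\preceq A_{s+1}\preceq2\widehat A_s$, so $G\cap F_j\preceq B/2$. For $e\in F_j$,
\[
R_B(e)=\tfrac14\phi_{s+1}(e)R_{\widehat A_s}(e)\le\tfrac12\phi_s(e)R_{A_s}(e)\le3r .
\]
Lemma~\ref{l:match} applies. Summing over at most $\ell$ values of $j$,
\[
\pm(\widehat A_{s+1}-A_{s+1})\preceq4\ell\alpha\widehat A_s=\tfrac\theta3\widehat A_s\preceq\theta A_{s+1}.
\]
There are at most $\ell^2$ calls, so the invariants hold at $s^*$ with probability at least $1-\beta$. We now drop the index $s^*$, and recall that $\eta\le\theta^2/n^3$.

\emph{Upper bound.} If a pair $e$ leaves a component $X$ of $G$, then
\[
W_e\le\En_{\widehat A}(\mathbf 1_X)\le(1+\theta)\eta\,\En_Q(\mathbf 1_X)\le\eta n .
\]
Hence $H'$ has no edge between components of $G$. To compare $\En_{H'}(f)$ with $\En_G(f)$, we may therefore center $f$ on each component. By (a) and \eqref{e:poincare},
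\[
\En_{H'}(f)\le(1+\theta)\bigl(\En_G(f)+\eta\|f\|^2\bigr)\le(1+\theta)^2\En_G(f).
\]
So $H\preceq G$.

\emph{Lower bound.} By the deletion rule, (a) and (c),
\[
H'+2\eta n^2Q\succeq\widehat A\succeq(1-\theta)G_r .
\]
Let $\En_{G_r}(f)=1$, $h_{ij}=(f_i-f_j)^2$ and $\psi=\psi_{1/\theta}$. On core edges $h_e\le1$, so $\psi(h_e)\ge(1-\theta)h_e$. Also $\ip Q{\psi(h)}\le n/(2\theta)$. Testing the last display against the Euclidean vector $\psi(h)$ gives
\[
\En_{H'}(f)\ge\ip{H'}{\psi(h)}\ge(1-\theta)^2-\eta n^3/\theta\ge1-3\theta .
\]
Finally, $(1-3\theta)/(1+\theta)^2\ge1-5\theta=1-\zeta$. \qed

\subsection{Proofs of Proposition~\ref{p:core} and Corollary~\ref{c:goblin}}

Let $k=N_G(\rho)$, let $D$ be the number of edges outside the core, and put
\[
\Delta=\ln\det(L_G+n^{-2}I)-\ln\det(L_{G_r}+n^{-2}I).
\]
Consider one deletion from a current graph with Laplacian $L$. By \eqref{e:poincare}, the nonzero eigenvalues of $L$ are at least $n^{-2}$. So the deletion multiplies the determinant by $1-b_e^\top(L+n^{-2}I)^{-1}b_e\le1-r/2$. Thus $\Delta\ge Dr/2$.

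Let $\mu_i$ be the eigenvalues of $(L_G+n^{-2}I)^{-1}(L_G-L_{G_r})$. They lie in $[0,1-n^{-4}]$, where $-\ln(1-\mu)\le5\mu\ln n$ by convexity. Hence
\[
\Delta=-\sum_i\ln(1-\mu_i)\le5\ln n\sum_{e\in G\setminus G_r}R_G(e).
\]
Take a maximal set $Z$ with pairwise resistances above $\rho$. Then $|Z|\le k$, and every user is within resistance $\rho$ of some member of $Z$. For edges $e$ of $G$, the vectors $v_e=(L_G^+)^{1/2}b_e$ satisfy $\|v_e\|^2=R_G(e)$ and $\sum_ev_ev_e^\top\preceq I$. Each lies within distance $2\sqrt\rho$ of the span of $\{(L_G^+)^{1/2}\mathbf e_z:z\in Z\}$. Their squared projections on this span sum to at most $k$. Therefore
\[
Dr/2\le\Delta\le5(k+4\rho D)\ln n .
\]
Since $\rho\le r/(80\ln n)$, it follows that
\begin{equation}\label{e:D}
D\le20k\ln n/r,\qquad4\rho D\le k,\qquad\Delta\le10k\ln n .
\end{equation}

Now let $X$ have pairwise resistances above $4\rho$ in $G_r$. For $x\in X$, let $f^x$ be the harmonic extension in $G_r$ of the indicator of $x$ on $X$. By (F4), $\sum_x\En_{G_r}(f^x)\le|X|/(2\rho)$. At each user, the values $f^x$ are nonnegative and sum to at most $1$. So each deleted edge adds at most $2$ to the total energy:
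\[
\sum_{x\in X}\En_G(f^x)\le\frac{|X|}{2\rho}+2D .
\]
All but at most $k$ points of $X$ have another point of $X$ within $G$-resistance $\rho$. For these points $\En_G(f^x)\ge1/\rho$. Hence $|X|\le2k+4\rho D\le3k$, which proves the proposition.

For the corollary, the energy claim is immediate from $H\preceq G$. The bound on $\Gamma(H)$ follows from $I+L_H\succeq(1-\zeta)(I+L_{G_r})$ and the inequality $\ln(1+cx)\le c\ln(1+x)$ for $c\ge1$, $x\ge0$. Passing from $G$ to $G_r$ lowers the numerator in $\Gamma$. It lowers the logarithm of the denominator by at most $d\Delta$, because $\det(L_G+\eta I)/\det(L_{G_r}+\eta I)$ is nonincreasing in $\eta>0$. Now use \eqref{e:D} with $\rho=r_0$. \qed

\subsection{Proofs of Theorems~\ref{t:regret} and~\ref{t:lower}}

To compare regrets on different graphs, define
\[
\Psi(A)=\inf_{\rho>0}\bigl\{N_A(\rho)+S\sqrt{T\rho}/d\bigr\}\ge1 .
\]

\begin{lemma}\label{l:upper}
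Run Figure~\ref{f:learner} with any fixed weighted graph $H$ such that $\En_H(u)\le S^2$. Its regret is at most $10\,d\sqrt{T\,\Psi(H)\ln(1+T)}$.
\end{lemma}

\begin{proof}
First we show $k\le\Psi(H)+1\le2\Psi(H)$. Given $\rho$, use the index $j=\lceil S\sqrt{T\rho}/d\rceil$ if it is at most $n$. Otherwise use $j=1$, for which $|Z_1|+1\le n+1$.

\emph{Exploration.} In round $t$, put $\bar x=\E_\pi x$ and $\Delta_t=w_{i_t}-u_{i_t}$. Optimality of $\pi$ gives, for all $x\in C_t$,
\[
w_{i_t}^\top(x-\bar x)\le(d-x^\top\Sigma_t^+x)/\gamma .
\]
On the span of $C_t$ we have $J_t^{-1}=\Sigma_t^{-1}+dI$. So for $x$ in that span with $\|x\|\le1$,
\[
|\Delta_t^\top x|\le(x^\top\Sigma_t^+x+d)/\gamma+\tfrac\gamma4\|\Delta_t\|_{J_t}^2 .
\]
Apply this to the best action and to $\bar x$, noting that $\bar x^\top\Sigma_t^+\bar x\le1$. The conditional expected regret of the round is then at most $4d/\gamma+\frac\gamma2\|\Delta_t\|_{J_t}^2$.

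\emph{Estimation.} Let $w^+$ be the updated estimate, and view $u$ as a stacked vector. Projection does not increase the distance to $u$, so
\[
\|w^+-u\|_{M_t}^2\le\|w-u\|_{M_{t-1}}^2+\|\Delta_t\|_{J_t}^2-2v_t^\top(w-u)+v_t^\top M_t^{-1}v_t .
\]
Condition on everything before $x_t$ is drawn, which determines $M_t$. Then $\E[v_t^\top(w-u)]=\|\Delta_t\|_{J_t}^2$ and $\E[v_tv_t^\top]\preceq4(M_t-M_{t-1})$. Also $\mathrm{tr}(M_t^{-1}(M_t-M_{t-1}))\le\ln(\det M_t/\det M_{t-1})$. Summing over $t$,
\begin{equation}\label{e:est}
\E\sum_t\|\Delta_t\|_{J_t}^2\le\mu S^2+|Z_j|+4\,\E\ln\frac{\det M_T}{\det M_0}.
\end{equation}

Block inversion gives $(\mu L_H+\mathrm{diag}(\mathbf 1_{Z_j}))^{-1}=K_0+K_1$. Here $K_0$ is the inverse of the block outside $Z_j$, padded with zeros. Its diagonal entries are resistances to the set $Z_j$ divided by $\mu$, so they are at most $\rho_j/\mu$. The other term is $K_1=P(I+\mu L_\Lambda)^{-1}P^\top$, where $\Lambda$ is the Schur complement on $Z_j$ and $P$ is the row-stochastic harmonic extension matrix. It has rank at most $|Z_j|$ and diagonal at most $1$.

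Let $Y$ be the diagonal matrix of visit counts. Since $J_t\preceq I/d$,
\[
\ln\frac{\det M_T}{\det M_0}\le d\ln\det\Bigl(I+\tfrac1dY^{1/2}(K_0+K_1)Y^{1/2}\Bigr)\le\frac{T\rho_j}\mu+d|Z_j|\ln(1+T).
\]
Both $\mu S^2$ and $T\rho_j/\mu$ equal $jd$. So \eqref{e:est} is at most $5dk\ln(1+T)$, and the regret is at most $\frac{13}2d\sqrt{Tk\ln(1+T)}$.
\end{proof}

Both lower bounds use the usual hypercube construction~\cite[Chapter~24]{LS}, combined with group privacy as in~\cite{ASZ}. Fix $k\le T$ users and let $\Delta=\frac18\min\{1,d\sqrt{k/T}\}$. For $\sigma=(\sigma_1,\dots,\sigma_k)\in(\{\pm1\}^d)^k$, define an environment as follows. The $j$-th user has vector $\Delta\sigma_j/\sqrt d$. It appears $\lfloor T/k\rfloor$ times, with context set $\{\pm1/\sqrt d\}^d$ and payoffs in $\{\pm1\}$. Any remaining rounds offer only the zero vector and pay zero.

\begin{lemma}\label{l:assouad}
Suppose the learner receives a graph $G^\sigma$ in environment $\sigma$. Assume one of the following:
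\begin{enumerate}
\item[(i)] $G^\sigma$ does not depend on $\sigma$;
\item[(ii)] the learner is $(\eps,\delta)$-private with $\delta\le\eps/50$, and flipping one sign of $\sigma$ changes at most $2/\eps$ edges.
\end{enumerate}
Then the regret is at least $T\Delta/(4e^2)$ for some $\sigma$.
\end{lemma}

\begin{proof}
Let $\sigma^+$ and $\sigma^-$ differ only in coordinate $l$ of user $j$, where they equal $+1$ and $-1$. Let $X$ be the fraction of that user's rounds in which the chosen context has positive $l$-th coordinate.

First give the learner $G^{\sigma^+}$ in both environments. The payoff means differ by $2\Delta/d$ in at most $T/k$ rounds and agree in the others. So the KL divergence between the transcripts is at most
\[
\frac Tk\cdot\frac{(2\Delta/d)^2}{1-\Delta^2}\le\frac4{63}.
\]
By Pinsker's inequality, their total variation distance is below $0.18$.

Next keep environment $\sigma^-$ and change the graph to $G^{\sigma^-}$. In case (i) nothing changes. In case (ii) apply (F2), noting that $2e^2\delta/\eps<0.3$. In either case $\E_{\sigma^+}X\le e^2\,\E_{\sigma^-}X+0.48$, and so
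\[
\E_{\sigma^+}[1-X]+\E_{\sigma^-}[X]\ge\frac1{2e^2}.
\]
Each wrong sign costs $2\Delta/d$ in a round. Averaging over $\sigma$ and summing over $j$ and $l$ gives regret at least $k\lfloor T/k\rfloor\Delta/(2e^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:regret}]
In any fixed environment, the transcript is a randomized function of $H$ alone. Privacy therefore follows from Theorem~\ref{t:release}.

We claim that every graph $A$ satisfies
\begin{equation}\label{e:minimax}
\Reg^*(A)=\Omega\bigl(\min\{T,\,d\sqrt{T\,\Psi(A)}\}\bigr).
\end{equation}
Write $\Psi=\Psi(A)$ and take $\rho=d^2\Psi^2/(4S^2T)$. By the definition of $\Psi$, we have $N_A(\rho)\ge\Psi/2$. Choose $k=\min\{T,\lceil\Psi/2\rceil\}\le\Psi$ users with pairwise resistances above $\rho$. Extend their vectors $\Delta\sigma_j/\sqrt d$ harmonically. By (F4), all norms are at most $1$ and the energy is at most $4\Delta^2k/\rho\le S^2$. Case (i) of Lemma~\ref{l:assouad} proves \eqref{e:minimax}.

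When \eqref{e:sandwich} holds with $\zeta=1/2$, we have $\En_H(u)\le S^2$ and $R_H\le2R_{G_r}$. Hence $\Psi(H)\le\sqrt2\,\Psi(G_r)$. The regret never exceeds $2T$, so the failure event adds at most $2$. By Lemma~\ref{l:upper},
\[
\Reg=O\bigl(\sqrt{\ln T}\,\min\{T,\,d\sqrt{T\,\Psi(G_r)}\}\bigr).
\]
Together with \eqref{e:minimax} for $G_r$, this gives the first bound. For the second, apply Proposition~\ref{p:core} at scale $\min\{\rho,r_0\}$ for each $\rho>0$. This yields
\[
\Psi(G_r)\le3\Psi(G)+3N_G(r_0),
\]
and \eqref{e:minimax} for $G$ completes the proof.

If $T\ge d^2N_G(r_0)^2/(S^2r_0)$, then considering $\rho\le r_0$ and $\rho>r_0$ separately shows $\Psi(G)\ge N_G(r_0)$. So $\Psi(G_r)\le6\Psi(G)$, which justifies the remark after the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take $2^d$ hub cliques, indexed by $\{\pm1\}^d$, and $k$ leaf cliques, all of size $b=\lceil8/\rho\rceil$. In $G^\sigma$, join leaf $j$ to hub $\sigma_j$ by a matching of $h=\lfloor1/\eps\rfloor$ edges.

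Resistances within a clique are at most $2/b\le\rho$. So $N_G(\rho)\le k+2^d\le2k$. Spreading a unit flow evenly over a matching shows that a leaf user and a user of its hub are at resistance at most $1/h+4/b\le5\eps/2$. By the triangle inequality, each of the $2^d$ components has resistance diameter at most $5\eps$. This gives $G_{5\eps}=G$ and $N_G(5\eps)=2^d$. For $S=1/\sqrt T$ it also gives $\Psi(G)\le2^d+\sqrt5$, and Lemma~\ref{l:upper} with $H=G$ bounds $\Reg^*(G)$.

Give every user in the component of hub $v\in\{\pm1\}^d$ the vector $\Delta v/\sqrt d$. The energy is zero. Present one user from each leaf. Flipping one sign of $\sigma$ moves one matching, which changes $2h\le2/\eps$ edges. Case (ii) of Lemma~\ref{l:assouad} gives the lower bound.
\end{proof}

\end{document}
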